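\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newenvironment{informalresult}[2]{%
\par\medskip\noindent\textbf{#1~\ref{#2} (informal).}\itshape}{\par\medskip}
\title{The Approximation Error of Deep Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Deep belief networks generate binary vectors by sampling a sequence of stochastic logistic layers. Networks as narrow as their $n$-bit output are universal approximators, but the depth they need for a given error has remained open. We determine their worst-case forward KL error up to an additive $o(1)$. For $P\le2^n$ unrestricted real parameters, any width $w\ge n$, and any depth superpolynomial in $w$, the error is
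\[
\Psi\bigl(2^{-n}P\log P\bigr)+o(1),
\qquad\text{where}\quad \Psi(r)=-\log(1-e^{-r})-e^{-r}.
\]
In particular, at width $n$ and fixed error $\eps>0$, the necessary and sufficient depth is $(c_\eps+o(1))2^n/n^3$, with $c_\eps=\Psi^{-1}(\eps)/\log2$. This improves the published upper bound by a factor of order $n^2$. It is also a factor of order $n$ below the parameter-counting bound for zero error.

Our starting point is recent work on stochastic autoregressive learning, where a logistic unit with $d$ Boolean inputs and unrestricted weights behaves as an object of about $d^2$ bits. We show that almost all units of a narrow network can use this capacity simultaneously. We also find the exact exponent of the KL covering number of the probability simplex.
\end{abstract}

\section{Introduction}

A deep belief network is an \emph{iterated stochastic generator}. Each layer reads a binary vector, computes a logistic probability for each of its units, samples these units, and passes the result on. Only the last layer is observed~\cite{neal,hot}. A basic question about this model is how large a network must be in order to approximate every distribution on $\{0,1\}^n$.

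Sutskever and Hinton~\cite{sh} proved that width $n+1$ and about $3\cdot2^n$ layers suffice. Le Roux and Bengio~\cite{lb} and Mont\'ufar and Ay~\cite{ma} reduced the width to $n$ and the depth to $O(2^n/n)$. A narrow layer has about $n^2$ parameters, and Sutskever and Hinton asked whether networks with far fewer than $2^n/n^2$ layers must fail. If the error must be arbitrarily small, a dimension count shows that they do. That argument gives nothing at a positive tolerance. For this case Mont\'ufar~\cite{m14} proved an upper bound that is still of order $2^n/n$ at fixed KL error, and we know of no published lower bound.

Recent work of Doron-Arad, Mehalel, and Mossel~\cite{dmm} suggests counting something other than parameters. They study one logistic unit with $d$ Boolean inputs and unrestricted weights, iterated along an unobserved trajectory. By separating the inputs with saturated logits from those with moderate logits, they cover all such units in KL using about $d^2$ bits. By scaling up threshold functions, they show that $d^2$ also governs the sample complexity. If every unit of a narrow network could store this much, a layer would store $n^3$ bits.

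We apply this idea to approximation and show that it gives the correct answer, including the leading constant. The main obstacle is that a narrow network has no spare units: all $n$ of them appear to be needed just to carry the sample to the next layer.

\subsection{The model}

\paragraph{Belief networks.}
Let $\sigma(a)=1/(1+e^{-a})$. A network of width $w\ge n$ and depth $L$ is a Markov chain $H_0,\ldots,H_L$ on $\{0,1\}^w$ with $H_0=0^w$. Given $H_{j-1}$, the coordinates of $H_j$ are independent and
\[
\Pr(H_{j,i}=1\mid H_{j-1})=\sigma\bigl(\langle\theta_{j,i},(1,H_{j-1})\rangle\bigr),
\qquad\theta_{j,i}\in\mathbb R^{w+1}.
\]
The output consists of the first $n$ coordinates of $H_L$. Let $\cN(n,w,L)$ be the set of output laws. The number of parameters is
\[
P=Lw(w+1).
\]
We place no bound on their size. The network is \emph{narrow} if $w=n$.

In the convention of~\cite{hot}, the pair $(H_0,H_1)$ is instead drawn from a restricted Boltzmann machine (RBM). This enlarges the class and adds $w$ parameters. Our main results hold under both conventions (Section~\ref{sec:lower}).

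\paragraph{Approximation error and depth.}
With $p$ ranging over all distributions on $\{0,1\}^n$, define
\[
D(n,w,L)=\sup_p\inf_{q\in\cN(n,w,L)}\KL(p\|q),
\qquad
L_\eps(n,w)=\min\{L:D(n,w,L)\le\eps\}.
\]

\paragraph{The error curve.}
The answer is expressed through the decreasing bijection of $(0,\infty)$ given by
\begin{equation}\label{eq:psi}
\Psi(r)=-\log(1-e^{-r})-e^{-r}.
\end{equation}
We write $R=\Psi^{-1}$. All unsubscripted logarithms are natural.

\subsection{Our results}

How does the error fall as layers are added, and does it matter how the parameters are divided between width and depth? Our main result answers both questions for deep networks.

\begin{informalresult}{Theorem}{thm:main}
If $P\le2^n$ and the depth is superpolynomial in the width, then
\[
D(n,w,L)=\Psi\!\left(\frac{P\log P}{2^n}\right)+o(1).
\]
\end{informalresult}

Only the number of parameters matters in this range. When $P\log P=o(2^n)$, the formula becomes $\log(2^n/(P\log P))-1+o(1)$. At fixed error it determines the depth.

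\begin{informalresult}{Corollary}{cor:depth}
For fixed $\eps>0$ and $n\le w\le2^{o(n)}$,
\[
L_\eps(n,w)=(c_\eps+o(1))\frac{2^n}{nw^2},
\qquad c_\eps=\frac{R(\eps)}{\log2}.
\]
\end{informalresult}

For example, $c_1\approx0.25$, $c_{0.1}\approx1.38$, and $c_{0.01}\approx2.89$. At every fixed positive tolerance, the question of Sutskever and Hinton therefore has a negative answer. Table~\ref{tab:results} compares the bounds.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llcc@{}}
\toprule
& KL error & Sufficient depth & Necessary depth\\
\midrule
\cite{lb,ma} & arbitrarily small & $O(2^n/n)$ & $\Omega(2^n/n^2)$\\
\cite{m14} & fixed $\eps>0$ & $O(2^n/n)$ & none given\\
This paper & fixed $\eps>0$ & $(c_\eps+o(1))2^n/n^3$ & $(c_\eps-o(1))2^n/n^3$\\
\bottomrule
\end{tabular}
\caption{Depth of a width-$n$ network that approximates every distribution on $\{0,1\}^n$.}
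\label{tab:results}
\end{table}

The function $R$ comes from the geometry of the simplex.

\begin{informalresult}{Theorem}{thm:cover}
For fixed $\eps>0$, the smallest list of distributions on $b$ points that approximates every distribution within forward KL error $\eps$ has size $\exp((R(\eps)+o(1))b)$.
\end{informalresult}

A target on $\{0,1\}^n$ thus takes $c_\eps2^n$ bits to describe, and Corollary~\ref{cor:depth} says that a weight holds $(1+o(1))n$ of them.

\subsection{Related work}

The closest earlier result is Mont\'ufar's error bound~\cite{m14}. Like~\cite{lb,ma}, it builds on the \emph{probability sharing} method of~\cite{sh}, in which a unit copies its input except on a few designated states. We also use units that copy outside a designated region, but our regions are exponentially large. Merkh and Mont\'ufar~\cite{mm} give width--depth tradeoffs for conditional distributions, and Smirnov~\cite{smirnov} studies exact representation. Sieber and Gehringer~\cite{sg} treat continuous targets. For Boltzmann machines, see~\cite{mra,mr,review,rd}.

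We take two ideas from~\cite{dmm}. The first is the quadratic capacity of an unrestricted logistic unit described above. The second is to handle an unobserved trajectory by enumerating all its values, as in their Theorem~5.2. We also use their finite KL cover to bound the precision of our weights. Their paper concerns learning a generator with shared weights and does not study approximation of arbitrary distributions.

For deterministic threshold networks, $P\log P$ is the order of the largest possible VC dimension~\cite{bh,maass}; see~\cite{bv} for related capacity bounds. Zuev~\cite{zuev} counted threshold functions using a theorem of Odlyzko~\cite{odlyzko}, which we use as well. Grouping the rows of a truth table by pattern, and storing a locally decodable description of a target, are methods of Lupanov~\cite{lup58,lup65}.

Our lower bound compares two Shtarkov sums~\cite{shtarkov}. The analysis of the multinomial sum by the tree function is known from universal coding~\cite{os,sw}. Tang~\cite{tang} studies KL covering numbers of the simplex. We do not know an earlier source for their exact exponent.

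\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:sketch} sketches the proofs. Section~\ref{sec:tools} states two tools, proved in Appendix~\ref{app:tools}. Section~\ref{sec:cover} treats the simplex. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for networks, and Section~\ref{sec:main} combines them. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{KL divergence and Shtarkov sums.}
For laws on a finite set $\Omega$, let $\KL(p\|q)=\sum_xp(x)\log(p(x)/q(x))$. We use $0\log0=0$ and $0^0=1$. The \emph{radius} of a family $\cQ$ of laws is $\sup_p\inf_{q\in\cQ}\KL(p\|q)$. Its Shtarkov sums are
\[
\Sh_K(\cQ)=\sum_{x\in\Omega^K}\ \sup_{q\in\cQ}\ \prod_{j=1}^Kq(x_j),
\qquad \Sh_0(\cQ)=1.
\]

\paragraph{Gates.}
A \emph{gate} is a function on a Boolean cube that is a pointwise limit of functions $\sigma\circ\ell$ with $\ell$ affine. Constants in $[0,1]$ and indicators of halfspaces are gates. The product of a gate and a subcube indicator is a gate: subtract from $\ell$ a large multiple of the number of violated subcube conditions.

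The output law of a network is continuous in the probability tables of its units, and $\KL(p\|\cdot)$ is continuous wherever it is finite. Allowing arbitrary gates as units therefore leaves $D$ unchanged. We also have
\begin{equation}\label{eq:monotone}
D(n,w,L+1)\le D(n,w,L),\qquad
D(n,w,L)\le D(n',w,L)+(n-n')\log2\quad(n'\le n).
\end{equation}
For the first inequality, append a copying layer. For the second, make output coordinates $n'+1,\ldots,n$ fair coins and apply the chain rule.

\paragraph{Flats and further notation.}
A set $F\subseteq\{0,1\}^d$ is a \emph{flat} if its real affine hull contains no other point of the cube. Singletons and the empty set are flats. For each flat, fix an affine function $\ell_F$ such that
\begin{equation}\label{eq:flat}
\ell_F=0\text{ on }F,\qquad|\ell_F|\ge1\text{ on }\{0,1\}^d\setminus F.
\end{equation}
A generic affine function vanishing on $F$ has this property after scaling. We write $[k]=\{1,\ldots,k\}$ and use $\oplus$ for addition modulo two. Asymptotic terms may depend on a fixed $\eps$, but never on the target distribution.

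\section{Proof sketches}\label{sec:sketch}

\paragraph{Theorem~\ref{thm:cover}.}
A family of radius $\eps$ approximates every empirical distribution. Its $K$th Shtarkov sum is therefore at least $e^{-K\eps}$ times that of the whole simplex. Optimizing over $K$ produces the series $\sum_kk^ke^{-(1+\eps)k}/k!=e^{R(\eps)}$. For the upper bound we use a positive random variable $\Lambda$ with $\E\Lambda^y=y^y$. The same series normalizes an exponential tilt of $\Lambda$. Independent draws from that tilt, rescaled to sum to one, give an optimal random cover.

\paragraph{Theorem~\ref{thm:main}, lower bound.}
Enumerate the hidden layers of $K$ independent runs. Once its inputs are known, a unit's likelihood depends on only $w+1$ counts, however large its weights are. This bounds the Shtarkov sum of the network by $(K+1)^P$. The relevant $K$ is $O(P\log P)$, so each parameter contributes at most about $\log P$ nats.

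\paragraph{Theorem~\ref{thm:main}, upper bound.}
Take $w=n$ for this sketch. We reserve a subcube of small target mass as a work area. Probability mass enters it in portions and leaves it at its final location. A portion needs slightly fewer than $n$ output bits, which frees a few coordinates for computation. Each portion is generated by reading a compressed description of the target. It remains to store $n^3$ readable bits in each layer.

Arrange the description as words of about $n$ bits, indexed by addresses of about $n$ bits. Group together addresses that hold the same word. After a pseudorandom permutation of the addresses, almost any set of slightly fewer than $n$ of them is a flat. One hyperplane then accounts for about $n$ words, or $n^2$ bits.

Testing membership in a hyperplane normally takes two thresholds, which would lose a factor of two. We use one threshold and let a control bit break its ties. The parity of all these thresholds is the requested bit plus an error that depends only on the address. A much smaller table corrects the error.

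Finally, we divide the table into shards and assign each shard to one unit. That unit evaluates a threshold on states that query its shard, and copies its input on all other states. Almost all $n$ units of a layer can then hold different hyperplanes while the layer still carries the sample.

\section{Analytic and combinatorial tools}\label{sec:tools}

The first lemma collects the facts we need about $\Psi$.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is a continuous decreasing bijection of $(0,\infty)$. For $r,\gamma>0$,
\begin{equation}\label{eq:psi-bounds}
\log\frac1r-1\le\Psi(r)\le\log\frac1r-1+2r,
\qquad \Psi((1+\gamma)r)\ge\Psi(r)-\gamma.
\end{equation}
For $\eps>0$, $R=R(\eps)$, and $\zeta=e^{-1-\eps}$,
\begin{equation}\label{eq:series}
\sum_{k\ge0}\frac{k^k\zeta^k}{k!}=e^R,
\qquad
\sum_{k\ge0}k\,\frac{k^k\zeta^k}{k!}\le Re^{3R}.
\end{equation}
\end{lemma}

The second lemma turns arbitrary small sets into flats. Call a permutation of $\{0,1\}^d$ \emph{simple} if it reads and changes only three coordinates. Put
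\[
h(d)=\left\lfloor d-\frac{10(d+1)}{\log(d+1)}\right\rfloor=(1-o(1))d.
\]

\begin{lemma}\label{lem:scramble}
For all sufficiently large $d$, consider any finite list of subsets of $\{0,1\}^d$, each of size at most $h(d)$. Some composition of $d^{O(1)}$ simple permutations maps all but at most a $d^{-7}$ fraction of the listed sets onto flats.
\end{lemma}

\section{Covering the simplex in forward KL}\label{sec:cover}

We begin with an inequality that applies to finite lists and to networks alike.

\begin{lemma}\label{lem:shtarkov}
Let $\cQ$ be a family of laws on $N$ points with radius at most $\eps>0$. Put $R=R(\eps)$ and $K_0=2NRe^{2R}$. Some integer $0\le K\le K_0$ satisfies
\[
\Sh_K(\cQ)\ge\frac{e^{NR}}{2(K_0+1)}.
\]
\end{lemma}
\begin{proof}
Let $K\ge1$, and let $\widehat p$ be the empirical law of $x_1,\ldots,x_K$. Then
$\prod_jq(x_j)=e^{-K\KL(\widehat p\|q)}\prod_j\widehat p(x_j)$.
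Take the supremum over $q\in\cQ$ and group samples by their counts. With $\zeta=e^{-1-\eps}$, the bound $K!\ge(K/e)^K$ gives
\[
\Sh_K(\cQ)\ge e^{-K\eps}\frac{K!}{K^K}\sum_{k_1+\cdots+k_N=K}\prod_{i=1}^N\frac{k_i^{k_i}}{k_i!}
\ge\sum_{k_1+\cdots+k_N=K}\prod_{i=1}^N\frac{k_i^{k_i}\zeta^{k_i}}{k_i!}.
\]
By~\eqref{eq:series}, there are independent variables $\xi_1,\ldots,\xi_N$ with $\Pr(\xi_i=k)=e^{-R}k^k\zeta^k/k!$, and $\E\xi_i\le Re^{2R}$. The display says that
\[
\Sh_K(\cQ)\ge e^{NR}\Pr(\xi_1+\cdots+\xi_N=K),
\]
and this also holds for $K=0$. By Markov's inequality the sum is at most $K_0$ with probability at least $1/2$. One of the at most $K_0+1$ integers in $[0,K_0]$ has the required probability.
\end{proof}

For the matching upper bound we use the Landau distribution~\cite{landau}. This is the law of a real random variable $X$ with $\E e^{-yX}=e^{y\log y}$ for all $y\ge0$. Thus $\Lambda=e^{-X}$ is positive and
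\begin{equation}\label{eq:landau}
\E\Lambda^y=y^y\qquad(y\ge0).
\end{equation}

\begin{theorem}\label{thm:cover}
Fix $\eps>0$. As $b\to\infty$, the smallest family of laws on $b$ points with radius at most $\eps$ has size $\exp((R(\eps)+o(1))b)$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:shtarkov} and $\Sh_K(\cQ)\le|\cQ|$. Since $R$ is continuous, for the upper bound it suffices to attain the stated size with radius $\eps+o(1)$.

Write $R=R(\eps)$ and $\zeta=e^{-1-\eps}$. Under $\mathbb P_0$, let $\Lambda_1,\ldots,\Lambda_b$ be independent copies of $\Lambda$. Put $S=\sum_i\Lambda_i$ and $Q=(\Lambda_1,\ldots,\Lambda_b)/S$. By~\eqref{eq:landau} and~\eqref{eq:series}, $\E e^{\zeta\Lambda}=e^R$. Hence
\[
d\nu=e^{\zeta S-bR}\,d\mathbb P_0
\]
is a probability measure. We bound from below the $\nu$-probability that $Q$ approximates a fixed law $p$.

Define
\[
Y=Se^{-\KL(p\|Q)}=\prod_{i:p_i>0}(\Lambda_i/p_i)^{p_i}.
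\]
Independence and~\eqref{eq:landau} give $\E_0Y^y=y^y$. For real $K>0$, let $d\mathbb P_K=(Y/K)^K\,d\mathbb P_0$. Under $\mathbb P_K$, the cumulant generating function of $\log Y$ is $y\mapsto(K+y)\log(K+y)-K\log K$. Thus $\log Y$ has mean $1+\log K$ and variance $1/K$.

The $\Lambda_i$ remain independent under $\mathbb P_K$. Put $\mu(y)=(y+1)^{y+1}/y^y$ and $y_i=Kp_i$. The first two moments of $\Lambda_i$ are $\mu(y_i)$ and $\mu(y_i)\mu(y_i+1)$. The inequalities $(1+1/y)^y\le e\le(1+1/y)^{y+1}$ give
\begin{equation}\label{eq:mu}
\max\{1,ey\}\le\mu(y)\le e(y+1).
\end{equation}
In particular, $\operatorname{Var}_K\Lambda_i\le2e\mu(y_i)$.

By continuity and~\eqref{eq:mu}, we can choose $K$ so that $\zeta\sum_i\mu(Kp_i)=K$, and then
\[
\zeta b\le K\le b/(e^\eps-1).
\]
For this choice $\zeta S$ has mean $K$ and variance at most $2e\zeta K\le2K$. By Chebyshev's inequality, the event
\[
|\zeta S-K|\le3\sqrt K,\qquad|\log Y-1-\log K|\le2/\sqrt K
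\]
has $\mathbb P_K$-probability at least $1-2/9-1/4>1/2$. On this event,
\[
\KL(p\|Q)=\log S-\log Y\le\eps+\frac5{\sqrt K},
\qquad
\frac{d\nu}{d\mathbb P_K}=e^{\zeta S-bR}\left(\frac KY\right)^K\ge e^{-bR-5\sqrt K}.
\]
Consequently, for a constant $C$ depending only on $\eps$,
\begin{equation}\label{eq:ball}
\nu\{\KL(p\|Q)\le\eps+C/\sqrt b\}\ge\tfrac12e^{-bR-C\sqrt b}
\qquad\text{for every }p.
\end{equation}

There are at most $(b^3+1)^b$ laws whose probabilities are multiples of $b^{-3}$. Draw $\lceil2e^{bR+C\sqrt b}(1+b\log(b^3+1))\rceil$ independent copies of $Q$ under $\nu$. By~\eqref{eq:ball} and a union bound, with positive probability they approximate all these laws within $\eps+C/\sqrt b$. Fix such a list and replace each $Q_i$ by $(1-1/b)Q_i+b^{-2}$. This adds at most $-\log(1-1/b)$ to each divergence. An arbitrary $p$ is within $b^{-3}$, coordinatewise, of a law on the grid. Moving between them changes the entropy, and the cross-entropy against any smoothed law, by $O(b^{-2}\log b)$. The smoothed list therefore has radius $\eps+o(1)$.
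\end{proof}

\section{The lower bound for networks}\label{sec:lower}

Enumerating the hidden layers gives a bound that does not involve the size of the weights.

\begin{lemma}\label{lem:enumerate}
For all $K\ge0$, $\Sh_K(\cN(n,w,L))\le(K+1)^P$.
\end{lemma}
\begin{proof}
Consider one unit with inputs $y=(y_1,\ldots,y_K)\in(\{0,1\}^w)^K$ in $K$ independent runs. Its outputs $z\in\{0,1\}^K$ have probability
\[
\frac{\exp\langle\theta,\sum_jz_j(1,y_j)\rangle}{\prod_j(1+\exp\langle\theta,(1,y_j)\rangle)}.
\]
Let $M(z\mid y)$ be the supremum of this expression over $\theta$. Vectors $z$ with the same statistic $\sum_jz_j(1,y_j)\in\{0,\ldots,K\}^{w+1}$ are equally likely under every $\theta$. Hence $M(z\mid y)$ is at most the reciprocal of the number of vectors sharing the statistic of $z$, and
\begin{equation}\label{eq:one-unit}
\sum_zM(z\mid y)\le(K+1)^{w+1}.
\end{equation}
Write the probability of $K$ network outputs as a sum over the values of all layers in all runs. Bound the factor of each unit by $M$, and then sum over the outputs. Applying~\eqref{eq:one-unit} to the $w$ units of each layer, from layer $L$ back to layer $1$, gives $(K+1)^{Lw(w+1)}$.
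\end{proof}

\begin{theorem}\label{thm:lower}
For all $n\le w$ and $L$, as $P\to\infty$,
\[
D(n,w,L)\ge\Psi(2^{-n}P\log P)-o(1).
\]
\end{theorem}
\begin{proof}
Put $r=2^{-n}P\log P$ and fix $0<\gamma<1$. We show that $D(n,w,L)\ge\Psi(r)-\gamma$ once $P$ is large in terms of $\gamma$. This is trivial if $\Psi(r)\le\gamma$, so assume $r<R(\gamma)$.

Suppose $D(n,w,L)\le\eps$, where $\eps=\Psi((1+\gamma)r)$. In Lemma~\ref{lem:shtarkov} with $N=2^n$, we have $NR=(1+\gamma)P\log P$ and $K_0\le C_\gamma P\log P$. Together with Lemma~\ref{lem:enumerate}, this gives
\[
(1+\gamma)P\log P\le(P+1)\log(C_\gamma P\log P+1)+\log2,
\]
which is false for large $P$. Hence $D(n,w,L)>\eps\ge\Psi(r)-\gamma$ by~\eqref{eq:psi-bounds}.
\end{proof}

\paragraph{An RBM in the top layers.}
Suppose $(H_0,H_1)$ has probability proportional to $\exp(H_0^\top WH_1+a^\top H_0+c^\top H_1)$. The likelihood of $K$ copies depends on $w^2+2w$ counts, so the proof of Lemma~\ref{lem:enumerate} gives $(K+1)^{P+w}$. Since $w=o(P)$, Theorem~\ref{thm:lower} is unchanged. Upper bounds carry over by taking $W=0$.

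\section{Networks that attain the lower bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $\eps>0$, and let $n\to\infty$ with $w\ge n$ and $\log w=o(n)$. There is a depth
\[
L=(c_\eps+o(1))\frac{2^n}{nw^2},\qquad c_\eps=\frac{R(\eps)}{\log2},
\]
such that every law $p$ on $\{0,1\}^n$ has some $q\in\cN(n,w,L)$ with $\KL(p\|q)\le\eps+o(1)$. The weights can be rational numbers of $O(w\log w)$ bits.
\end{theorem}

Throughout this section put
\[
\lambda=\lceil\log_2w\rceil,\qquad m=n-10\lambda,\qquad d=w-21\lambda.
\]
Then $w\le2^\lambda<2w$, $\lambda\to\infty$, $\lambda=o(n)$, and $d=(1-o(1))w$. We first construct programs that sample $m$ bits, and then embed them in a network.

\subsection{Register programs}

A \emph{one-way update} of a binary register is specified by a value $v\in\{0,1\}$ and a gate $g$ of the other registers. If the register equals $v$, it stays there. Otherwise it changes to $v$ with probability $g$. This is the rule of a single unit: add a large multiple of $\one\{\text{register}=v\}$ to the logit for outputting $v$. Taking $g=0$ leaves the register unchanged.

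In one \emph{step} of a program, all registers make one-way updates simultaneously and independently. Our programs have $w-2\lambda-1$ registers, namely $m$ \emph{output} registers, $w-n$ \emph{padding} registers, and $8\lambda-1$ \emph{scratch} registers. The following routines use only constant multiples of subcube indicators.
\begin{enumerate}
\item[(a)] Any set of registers can be cleared in one step, optionally conditional on other registers lying in a subcube.
\item[(b)] A Boolean function of some registers can be written into a zero register, with one step for each input on which it equals $1$.
\item[(c)] Any conditional law of $j'$ bits given $j$ registers can be sampled into $j'$ zero registers in at most $2^{j+j'}$ steps. Sample the bits in order, using one step for each value of the given registers and the earlier bits.
\item[(d)] Any map of $\{0,1\}^3$ to itself can be applied in place in $O(1)$ steps. Write the image into scratch, clear the original, copy back, and clear the scratch. This covers simple permutations and addition modulo two.
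\end{enumerate}
At most $2\lambda+O(1)$ scratch registers will be in use at any time.

\subsection{Storing a table}

Call $s\in\{0,1\}^{3\lambda}$ a \emph{shard}. Let $G=\lceil2^{3\lambda}/d\rceil$, and fix an injection $s\mapsto(a(s),g(s))$ into $[d]\times[G]$. The next lemma places about $w$ unrelated halfspaces in each step.

\begin{lemma}\label{lem:parallel}
For each shard $s$, let $T_s$ be the indicator of a halfspace in $\{0,1\}^{d+1}$. Suppose disjoint registers hold $y\in\{0,1\}^d$, a bit $\beta$, a shard $s$, and the binary encoding of $a(s)$. A program of $(1+o(1))2^{3\lambda}/w$ steps adds $T_s(y,\beta)$ modulo two to a further register and restores all other registers. It uses $O(1)$ scratch registers that are initially zero.
\end{lemma}
\begin{proof}
Let $e,e'$ be zero scratch registers, and proceed as follows.
\begin{enumerate}
\item For $a=1,\ldots,d$ in turn, set $e$ to $1$ if $a(s)=a$ and $y_a=1$. Then, in one step, clear each $y_a$ conditional on $a(s)=a$. This moves $y_{a(s)}$ into $e$.
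\item Run $G$ steps. For every shard $s'$, at step $g(s')$ register $y_{a(s')}$ is set to $1$ if $s=s'$ and $T_{s'}=1$. Here $T_{s'}$ reads $e$ in place of $y_{a(s')}$.
\item Move $y_{a(s)}$ into $e'$ as in item~1. In one step, set each $y_a$ to $1$ conditional on $a(s)=a$ and $e=1$. Add $e'$ to the target register, and clear $e,e'$.
\end{enumerate}
Each condition in item~2 is a halfspace indicator times a subcube indicator, and hence a gate. By injectivity, a register receives at most one instruction per step. On a given input only the instruction with $s'=s$ can act, so item~2 writes $T_s(y,\beta)$ into $y_{a(s)}$ and changes nothing else. The length is $G+O(w)$, which has the stated value because $2^{3\lambda}\ge w^3$.
\end{proof}

We now make each halfspace account for about $nw$ bits of a table.

\begin{lemma}\label{lem:table}
Let $f:\{0,1\}^{m-4\lambda}\to\{0,1\}$, with its argument held in output registers. There is a program of at most
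\[
(1+o(1))\frac{2^{m-4\lambda}}{nw^2}
\]
steps that adds the value of $f$ modulo two to a further register and restores all other registers. It uses the padding registers and $\lambda+O(1)$ scratch registers, all initially zero. The bound is uniform in $f$.
\end{lemma}
\begin{proof}
Split the argument as $(u,s,i)$, of lengths $k=n-21\lambda$, $3\lambda$, and $4\lambda$. Together with the zero padding, $u$ is a point of $\{0,1\}^d$. Put
\[
t=k-5\lambda=(1-o(1))n,\qquad h=h(d)=(1-o(1))w,\qquad J=w^3.
\]

\emph{Patterns.}
Divide the values of $i$ into $I=\lceil2^{4\lambda}/t\rceil$ segments of size at most $t$. For each shard $s$ and each segment, partition the addresses $u$ into classes according to the restriction of $f(u,s,\cdot)$ to that segment. This gives at most $2^t$ classes per segment. We treat classes from different shards or segments as distinct. The \emph{pattern} $\pi_C$ of a class $C$ is the common restriction on its segment, extended by zero elsewhere. Each $u$ lies in one class per segment, so
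\begin{equation}\label{eq:patterns}
f(u,s,i)=\bigoplus_{C\text{ a class of }s}\one\{u\in C\}\,\pi_C(i).
\end{equation}

\emph{Flats.}
Split each class into sets of size $h$ and at most one smaller set. Each shard has at most $A=I(2^k/h+2^t)$ such sets. Apply Lemma~\ref{lem:scramble} to the sets from all shards, obtaining one permutation $\varphi$ of $\{0,1\}^d$. Break every image that is not a flat into singletons. Over all shards this adds at most $d^{-7}2^{3\lambda}Ah=o(A)$ sets. Now each $\varphi(C)$ is partitioned into flats.

Group the flats of each class into \emph{batches} of exactly $J$, filling the last batch with empty flats. Add empty batches with pattern zero until all shards have equally many batches. Since $J2^t\le2^k/w^2$, the number of flats per shard is at most
\begin{equation}\label{eq:flat-count}
(1+o(1))A+JI2^t=(1+o(1))\frac{2^{k+4\lambda}}{nw}.
\end{equation}
For each flat $F$, define a halfspace by $T_F(y,\beta)=\one\{4\ell_F(y)+2\beta-1>0\}$. By~\eqref{eq:flat},
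\begin{equation}\label{eq:tie}
T_F(y,\beta)=\one\{\ell_F(y)>0\}\oplus\beta\,\one\{y\in F\}.
\end{equation}

\emph{The program.}
Write $a(s)$ into scratch, and replace the padded $u$ by $y=\varphi(u)$. For each batch number, do the following. Write $\beta=\pi_C(i)$ into scratch, where $\pi_C$ is the pattern of that batch in the current shard $s$. Apply Lemma~\ref{lem:parallel} $J$ times, to add $T_F(y,\beta)$ for the $J$ flats of this batch. Then clear $\beta$. After the last batch, undo $\varphi$ and clear $a(s)$.

By~\eqref{eq:patterns} and~\eqref{eq:tie}, the total added is
\[
f(u,s,i)\oplus E(u,s),\qquad
E(u,s)=\bigoplus_{F\text{ a flat of }s}\one\{\ell_F(\varphi(u))>0\},
\]
where flats are counted with multiplicity. The function $E$ does not depend on $i$. Compute it by routine~(b), add it to the target register, and clear it.

\emph{Length.}
In each batch, $\beta$ is a function of $(s,i)$ with at most $2^{3\lambda}t$ ones. A batch therefore takes at most
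\[
(1+o(1))J2^{3\lambda}/w+2^{3\lambda}t+1=(1+o(1))J2^{3\lambda}/w
\]
steps. By~\eqref{eq:flat-count}, all batches together take at most $(1+o(1))2^{k+7\lambda}/(nw^2)$ steps, and $k+7\lambda=m-4\lambda$. Computing $E$ takes at most $2^{k+3\lambda}\le2^{k+7\lambda}/w^4$ steps. The remaining operations take $w^{O(1)}=2^{o(n)}$ steps. Both amounts are of lower order.
\end{proof}

\subsection{Sampling from a stored description}

The next program reads a description of the target one short record at a time. It selects its output by weighted reservoir sampling~\cite{chao}.

\begin{lemma}\label{lem:sampler}
For every law $p$ on $\{0,1\}^m$, there is a program of at most $(c_\eps+o(1))2^m/(nw^2)$ steps with the following property. Started from zero, it ends with zero padding and scratch, and the law $q$ of its output registers satisfies $\KL(p\|q)\le\eps+4/\lambda$.
\end{lemma}
\begin{proof}
Call the first $m-4\lambda$ output bits the \emph{page} and the last $4\lambda$ the \emph{offset}. Choose a power of two $b\in[\sqrt\lambda/2,\sqrt\lambda]$, and divide the offsets into $B=2^{4\lambda}/b$ blocks of size $b$. By Theorem~\ref{thm:cover}, fix a list of $2^{(c_\eps+o(1))b}$ laws on $b$ points with radius at most $\eps$.

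\emph{Records.}
Fix a page, and let $p_1,\ldots,p_B$ be the conditional masses of its blocks. Conditional laws on null events may be chosen arbitrarily. For each block $j$, choose $Q_j$ in the list that approximates the conditional law inside that block within $\eps$.

Put $\delta=1/\lambda$ and $Z_0=\delta$. For $j=1,\ldots,B$, let $\omega_j$ be the smallest number of the form $(1+\delta)^l$, $l\in\mathbb Z$, with $\omega_jZ_{j-1}\ge p_j+\delta/B$. Set $Z_j=(1+\omega_j)Z_{j-1}$. Then
\begin{equation}\label{eq:odds}
p_j+\delta/B\le Z_j-Z_{j-1}\le(1+\delta)(p_j+\delta/B),
\qquad Z_B\le\delta+(1+\delta)^2\le1+4\delta.
\end{equation}
Hence $\delta/(5B)\le\omega_j\le4/\delta$, which leaves $O(\lambda^2)$ possible values for $\omega_j$. The \emph{record} $(\omega_j,Q_j)$ therefore has a fixed-length encoding, common to all pages, with
\[
\kappa=(c_\eps+o(1))b+O(\log\lambda)=(c_\eps+o(1))b
\]
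bits. For large $n$ we have $\kappa\le\lambda$.

\emph{The program.}
Sample the page from its exact marginal by routine~(c). Then process $j=1,\ldots,B$ in order. Each bit of the $j$th record is a Boolean function of the page, so $\kappa$ applications of Lemma~\ref{lem:table} write the record into scratch. Sample a scratch coin with mean $\omega_j/(1+\omega_j)=1-Z_{j-1}/Z_j$. Conditional on the coin being $1$, clear the offset and resample it from $Q_j$ on block $j$, using routines~(a) and~(c). Clear the record and the coin.

\emph{Error.}
Given the page, the last replacement occurs at block $j$ with probability
\[
\frac{Z_j-Z_{j-1}}{Z_j}\prod_{l>j}\frac{Z_{l-1}}{Z_l}
=\frac{Z_j-Z_{j-1}}{Z_B}\ge\frac{p_j}{1+4\delta},
\]
by~\eqref{eq:odds}. Point $c$ of block $j$ thus has conditional probability at least $p_jQ_j(c)/(1+4\delta)$. The chain rule gives $\KL(p\|q)\le\eps+\log(1+4\delta)$.

\emph{Length.}
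There are $B\kappa=(c_\eps+o(1))2^{4\lambda}$ applications of Lemma~\ref{lem:table}, which give the stated leading term. Sampling the page takes at most $2^{m-4\lambda}\le2^m/w^4$ steps. Everything else takes $2^{O(\lambda)}=2^{o(n)}$ steps.
\end{proof}

\subsection{From programs to networks}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $x=(v,x')$ with $|v|=10\lambda$ and $|x'|=m$. Choose $z\in\{0,1\}^{2\lambda}$ such that, under $p$, the string $x$ begins with $z$ with probability at most $2^{-2\lambda}\le n^{-2}$. Call a network state \emph{waiting} if it begins with $z0$, \emph{active} if it begins with $z1$, and \emph{finished} otherwise.

Coordinates $2\lambda+2,\ldots,10\lambda$ serve as scratch, coordinates $10\lambda+1,\ldots,n$ as output registers, and the last $w-n$ as padding. To run a program step, multiply each of its gates by the indicator of the active subcube and copy the first $2\lambda+1$ coordinates. This is one layer, and it fixes every state that is not active.

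The first layer puts all mass on the waiting state $z0\cdots0$. For each $v$ that does not begin with $z$, append the following layers.
\begin{enumerate}
\item One layer makes mass $p(v)$ active. On states beginning with $z$, it sets coordinate $2\lambda+1$ to $1$ with probability $p(v)$ divided by the mass still waiting. We read $0/0$ as $0$.
\item Run the program of Lemma~\ref{lem:sampler} for $p(\cdot\mid v)$.
\item One layer changes the first $10\lambda$ coordinates of active states from $z10\cdots0$ to $v$. Each coordinate that must change makes a one-way update toward its new value. Its gate tests that the first $2\lambda+1$ coordinates, excluding itself, agree with $z1$.
\end{enumerate}
The layer in item~3 changes only active states. Indeed, if the updated coordinate is among the first $2\lambda+1$, it can move only when it also agrees with $z1$. After item~3 no mass is active, and finished mass is untouched by later stages.

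The resulting output law $q_0$ satisfies $q_0(v,x')=p(v)q_v(x')$ whenever $v$ does not begin with $z$, where $\KL(p(\cdot\mid v)\|q_v)\le\eps+4/\lambda$. Append one layer that flips each coordinate independently with probability $n^{-2}$. Its output law $q_1$ satisfies $q_1\ge(1-1/n)q_0$ and $q_1\ge n^{-2n}$ pointwise. Use the second bound on strings beginning with $z$ and the first elsewhere. Then
\[
\KL(p\|q_1)\le\eps+\frac4\lambda-\log(1-1/n)+n^{-2}\cdot2n\log n=\eps+o(1).
\]
The depth is at most
\[
2+2^{10\lambda}\left(2+(c_\eps+o(1))\frac{2^m}{nw^2}\right)=(c_\eps+o(1))\frac{2^n}{nw^2}.
\]
Copying layers make it equal to a common value $L$ for all $p$.

It remains to obtain finite rational weights. First approximate the gates by logistic units so closely that the output law is at least $(1-1/n)q_1$. We then use the KL cover of~\cite[Lemma~8.4 and its proof]{dmm}. For $0<\eta<1/4$, it replaces any logistic unit on $w$ Boolean inputs by one with rational weights of $O(w\log w+\log(1/\eta))$ bits, with Bernoulli KL at most $\eta$ on every input. Take $\eta=n^{-5n}/(Lw)$, so $\log(1/\eta)=O(w\log w)$. By the chain rule and Pinsker's inequality, every output probability changes by at most $\sqrt{Lw\eta/2}=o(n^{-2n})$. Since $q_1\ge n^{-2n}$, the final law is at least $(1-o(1))q_1$ pointwise. Its error is therefore at most $\eps+o(1)$.
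\end{proof}

\section{The error curve and the optimal depth}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider any sequence of architectures with $2\le n\le w$, $P\le2^n$, and $\log L/\log w\to\infty$. Then
\[
D(n,w,L)=\Psi(2^{-n}P\log P)+o(1).
\]
\end{theorem}
\begin{proof}
The assumptions force $L,P,n,w\to\infty$. Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, put $r=2^{-n}P\log P$ and fix $0<\gamma<1/2$. Let $n'\le n$ be the largest integer for which $r'=2^{-n'}P\log P$ is at least $\gamma$. If $n'<n$, then $r'<2\gamma<1$. So $P\le2^{n'}$ whether or not $n'=n$. It follows that $n'\to\infty$, $\log w=o(n')$, and
\begin{equation}\label{eq:depth-available}
L=(1-o(1))\frac P{w^2}\ge(1-o(1))\frac{r'}{\log2}\cdot\frac{2^{n'}}{n'w^2}.
\end{equation}
Consider a subsequence on which $r'\to r_\infty\in[\gamma,\infty]$, and set $\Psi(\infty)=0$. Every fixed $\eps>\Psi(r_\infty)$ has $R(\eps)<r_\infty$. By~\eqref{eq:depth-available}, Theorem~\ref{thm:upper}, and~\eqref{eq:monotone}, we get $D(n',w,L)\le\eps+o(1)$ along this subsequence. Every subsequence has a further subsequence of this kind, so
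\[
D(n',w,L)\le\Psi(r')+o(1).
\]
This is the required bound when $n'=n$. When $n'<n$, we have $(n-n')\log2=\log(r'/r)$, and~\eqref{eq:monotone} and~\eqref{eq:psi-bounds} give
\[
D(n,w,L)\le\Psi(r')+\log\frac{r'}r+o(1)
\le\log\frac1r-1+4\gamma+o(1)\le\Psi(r)+4\gamma+o(1).
\]
Since $\gamma$ was arbitrary, the theorem follows.
\end{proof}

Inverting the curve gives the depth at fixed error.

\begin{corollary}\label{cor:depth}
Fix $\eps>0$, and let $n\to\infty$ with $w\ge n$ and $\log w=o(n)$. Then
\[
L_\eps(n,w)=\left(\frac{R(\eps)}{\log2}+o(1)\right)\frac{2^n}{nw^2}.
\]
\end{corollary}
\begin{proof}
For fixed $r>0$, take $L=\lceil r2^n/(nw^2\log2)\rceil$. Theorem~\ref{thm:main} applies for large $n$, and $2^{-n}P\log P\to r$. Thus $D(n,w,L)\to\Psi(r)$. This limit is below $\eps$ if $r>R(\eps)$ and above $\eps$ if $r<R(\eps)$. Monotonicity in $L$ completes the proof.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

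We have determined the worst-case KL error of deep belief networks up to an additive $o(1)$, and their optimal depth at fixed error up to a factor $1+o(1)$. These are asymptotic statements about representation. The error terms vanish slowly, and we do not claim that training would find our networks.

Three questions remain. First, Theorem~\ref{thm:lower} also holds when the depth is polynomial in the width, where our construction does not apply. Is the same curve attained there? Second, Corollary~\ref{cor:depth} keeps $\eps$ fixed, and does not give the depth when $\eps$ is exponentially small in $n$. Third, our hyperplanes may need very large weights. We do not know whether narrow networks with polynomially bounded weights can reach fixed error with $O(2^n/n^3)$ layers.

\section*{AI methodology}
This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

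\appendix
\section{Proofs of the tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We have $\Psi'(r)=-e^{-r}/(e^r-1)<0$, with $\Psi(r)\to\infty$ as $r\to0$ and $\Psi(r)\to0$ as $r\to\infty$. The first part of~\eqref{eq:psi-bounds} follows from $re^{-r}\le1-e^{-r}\le r$ and $1-r\le e^{-r}\le1$. Also $|\Psi'(r)|\le1/r$, so $\Psi(r)-\Psi((1+\gamma)r)\le\log(1+\gamma)\le\gamma$.

Put $\tau=1-e^{-R}\in(0,1)$. The equation $\Psi(R)=\eps$ reads $\tau-1-\log\tau=\eps$, that is, $\zeta=\tau e^{-\tau}$. The tree function $T(z)=\sum_{k\ge1}k^{k-1}z^k/k!$, for $0<z<1/e$, is the inverse of $\tau\mapsto\tau e^{-\tau}$ on $(0,1)$~\cite{lambert}. Hence $T(\zeta)=\tau$ and $zT'(z)=T(z)/(1-T(z))$. Therefore
\[
\sum_{k\ge0}\frac{k^kz^k}{k!}=1+zT'(z)=\frac1{1-T(z)},
\qquad
\sum_{k\ge0}k\,\frac{k^kz^k}{k!}=\frac{T(z)}{(1-T(z))^3}.
\]
Substituting $z=\zeta$ and using $\tau\le R$ proves~\eqref{eq:series}.
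\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scramble}]
We use two published results.
\begin{enumerate}
\item[(i)] Odlyzko~\cite{odlyzko}: let $v_1,\ldots,v_j$ be independent and uniform in $\{-1,1\}^N$, with $j\le N-10N/\log N$. The probability that their real linear span contains a vector of $\{-1,1\}^N$ other than $\pm v_1,\ldots,\pm v_j$ is $O(N^3(3/4)^N)$.
\item[(ii)] Gowers~\cite{gowers}, with improved bounds in~\cite{hmmr}: for large $d$ and $0<\delta<1$, there is a random composition $\varphi$ of $\operatorname{poly}(d,\log(1/\delta))$ simple permutations of $\{0,1\}^d$ with the following property. The image of every fixed $d$-tuple of distinct points is within total variation $\delta$ of a uniform $d$-tuple of distinct points.
\end{enumerate}
Let $y_1,\ldots,y_j$ be independent and uniform in $\{0,1\}^d$, with $j\le h(d)$. Multiply the vectors $(1,2y_i-\mathbf 1)$ by independent fair signs. The results are independent and uniform in $\{-1,1\}^{d+1}$. If the affine hull of the $y_i$ contains another cube point $y$, then $(1,2y-\mathbf 1)$ is an additional sign vector in their span. By~(i), the set $\{y_1,\ldots,y_j\}$ fails to be a flat with probability $O(d^3(3/4)^d)$.

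Conditioning the points to be distinct changes their law by at most $d^22^{-d}$ in total variation. Apply~(ii) with $\delta=d^{-8}$; it covers shorter tuples by taking marginals. For each listed set, its image under $\varphi$ fails to be a flat with probability at most
\[
O(d^3(3/4)^d)+d^22^{-d}+d^{-8}\le d^{-7}
\]
for large $d$. The expected fraction of failures is thus at most $d^{-7}$, and some value of $\varphi$ attains this bound.
\end{proof}
\end{document}
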